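# POLYNOMIAL AND GENERAL MINIMAX CLASSIFICATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract*  Kitahara, Mizuno, and Nakata [7] prove that, for two classes with given means and covariances, no quadratic or convex classifier has a smaller worst-case misclassification probability than the best linear one. We allow all measurable classifiers on $\Re^n$ and moments up to any order $k\ge2$, and we determine the least degree at which polynomial classifiers are always optimal. With $d=\lfloor k/2\rfloor$, this degree is $2d-1$ if $n=1$ or $k\le3$, and $2d$ otherwise. For $n\ge3$, lowering the degree by one can raise the worst-case probability from $\varepsilon$ to $1-\varepsilon$. For $k\ge4$, these polynomials have the smallest VC dimension among all families that are always optimal, up to a factor $1-12/n$. We also give a necessary and sufficient condition on general moment constraints for linear classifiers to remain optimal.

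**Keywords**: Optimization, minimax classification, moment problem, polynomial classifier, VC dimension

## 1. Introduction

A classifier usually has to be built from partial knowledge of the classes. In the minimax approach, this knowledge is a list of moments, and a classifier is judged by its largest misclassification probability over all distributions consistent with the list. A basic question is how complicated a classifier must be to make full use of the list.

Lanckriet et al. [8] treat means and covariances and compute the best linear classifier by their Minimax Probability Machine (MPM). Cooke [2] shows that quadratic classifiers bring no gain when the covariance matrices are diagonal. Kitahara et al. [7] prove this for all positive definite covariance matrices, and they prove the same for classification by a convex set. Their theorems are the starting point of this paper.

Richer moment information has mostly been studied with other aims. Frigyik and Gupta [5] bound the worst-case Bayes error for given moments, mainly in one dimension. Their lower bound places an atom common to the classes, and their upper bound uses linear boundaries. Nguyen et al. [12] use the largest feasible atom as a classification score. Farnia and Tse [4], Mazuelas et al. [11], and Magesh et al. [9] derive minimax rules under generalized moment constraints. Their rules may be randomized, whereas classifiers in [7] and in this paper are deterministic. To our knowledge, earlier work determines neither the degree that a minimax classifier needs for higher moments nor the constraints under which the theorems of [7] remain true.

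We answer both questions. We define the General Minimax Classification (GMC) problem, in which every measurable classifier is admitted, and the Polynomial Minimax Classification (PMC) problem. For every dimension and every order of moments, we find the least degree at which PMC always solves GMC. The case of order two contains both theorems of [7]. From order four on, we show that no substantially smaller family, polynomial or not, can take the place of these polynomials, even approximately. Finally, we show that each theorem of [7] extends to a given type of moment constraints exactly when a simple convexity condition holds.

Section 2 recalls the problems of [7, 8]. Section 3 introduces GMC and gives a finite-dimensional representation of it. Section 4 introduces PMC. Section 5 states and proves the main results, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\delta_x$ for the unit mass at $x$, $1_B$ for the indicator of a set $B$, and $\mathrm E_P$ for the expectation under $P$. A linear function may have a constant term. The number $\varepsilon$ always lies in $(0,1)$.

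## 2. The Linear, Quadratic, and Convex Minimax Classification Problems

This section fixes the criterion and recalls the result of [7].

A *classifier* is a Borel function $f:\Re^n\to\Re$. It assigns $x$ to Class 1 if $f(x)<0$ and to Class 2 if $f(x)>0$. As in [7], a tie counts as an error for both classes. If the distribution of Class $i$ is only known to lie in a set $\mathcal P_i$, we put

$$
e_1(f)=\sup_{P\in\mathcal P_1}P\{f\ge0\},\qquad e_2(f)=\sup_{P\in\mathcal P_2}P\{f\le0\},\qquad \alpha(f)=\max\{e_1(f),e_2(f)\}. \tag{1}
$$

We say that $g$ *dominates* $f$ if $e_1(g)\le e_1(f)$ and $e_2(g)\le e_2(f)$. We say that $g$ *separates* a pair of sets $(Y_1,Y_2)$ if $g<0$ on $Y_1$ and $g>0$ on $Y_2$. An open convex set is identified with the classifier equal to $-1$ on the set, $0$ on its boundary, and $1$ elsewhere.

DEFINITION 2.1 *(LMC, QMC, CMC) The Linear, Quadratic, and Convex Minimax Classification problems ask to minimize $\alpha(f)$ over linear functions, quadratic functions, and open convex sets, respectively. Their optimal values are written $\alpha_1$, $\alpha_2$, and $\alpha_{\rm cv}$.*

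A constant function has $\alpha(f)=1$, so admitting constants does not change these values.

Let $\mathcal P_i$ consist of all distributions with mean $\mu_i$ and positive definite covariance matrix $\Sigma_i$, where $\mu_1\ne\mu_2$. In this setting, Theorems 5.1 and 5.2 of [7] state that

$$
\alpha_1=\alpha_2=\alpha_{\rm cv}. \tag{2}
$$

## 3. The General Minimax Classification Problem

We now widen both the available information and the set of classifiers.

Let $\phi:\Re^n\to\Re^m$ be continuous, and let $K\subset\Re^m$ be a closed convex cone with dual cone $K^*=\{u\mid u^Tw\ge0\text{ for all }w\in K\}$. For $c\in\Re^m$, let $\mathcal P(c)$ be the set of distributions $P$ on $\Re^n$ such that $\phi$ is integrable and

$$
c-\mathrm E_P\phi\in K .
$$

Suitable choices of $K$ express exact moments, upper bounds on moments, and semidefinite bounds. Define

$$
\mathcal M=\{c\mid\mathcal P(c)\ne\emptyset\},\qquad \mathcal C=\{t+u^T\phi\mid t\in\Re,\ u\in K^*\},
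$$

and let $\mathcal C_+$ be the set of nonnegative functions in the convex cone $\mathcal C$. Two facts follow directly from the definitions:

$$
\lambda\mathcal P(c)+(1-\lambda)\mathcal P(c')\subset\mathcal P(\lambda c+(1-\lambda)c')\qquad(0\le\lambda\le1), \tag{3}
$$

$$
\mathrm E_P[t+u^T\phi]\le t+u^Tc\qquad(P\in\mathcal P(c),\ u\in K^*). \tag{4}
$$

By (3), the set $\mathcal M$ is convex.

We call $(\phi,K)$ a *moment model* if $\mathcal M$ has an interior point and $\mathcal C$ contains $\|x\|^2$ and all linear functions. The last requirement holds, for example, when the mean is given and the second moments are given or bounded. By *data* we always mean a pair $(c_1,c_2)$ of interior points of $\mathcal M$, and we then use (1) with $\mathcal P_i=\mathcal P(c_i)$. We will see in Section 4 that interiority generalizes the positive definiteness assumed in [7].

DEFINITION 3.1 *(GMC) Given a moment model and data, the General Minimax Classification problem asks to minimize $\alpha(f)$ over all classifiers. Its optimal value is written $\alpha_*$.*

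GMC can be described by pairs of functions in $\mathcal C_+$.

LEMMA 3.1 *The following statements hold for any moment model and any data.*

*(a) For every classifier $f$, there are $p_1,p_2\in\mathcal C_+$ such that $\max\{p_1,p_2\}\ge1$ on $\Re^n$ and $\sup_{P\in\mathcal P_i}\mathrm E_Pp_i\le e_i(f)$ for $i=1,2$.*

*(b) Let $p_1,p_2\in\mathcal C_+$ satisfy $\max\{p_1,p_2\}\ge1$. Every classifier $g$ that separates $(\{p_1<1\},\{p_2<1\})$ satisfies $e_i(g)\le\sup_{P\in\mathcal P_i}\mathrm E_Pp_i$ for $i=1,2$. One such classifier is $p_1-p_2$.*

*(c) GMC has an optimal solution.*

The idea of turning a dual solution into a new classifier comes from Lemma 5.2 of [7]. The duality we need is classical and goes back to Isii [6]. We include the short proof of the form used here.

LEMMA 3.2 *Suppose that $\mathcal M$ contains the closed ball of radius $\rho>0$ about $c$. Let $B$ be a Borel set and $v=\sup_{P\in\mathcal P(c)}P(B)$. Then there is $u\in K^*$ with $\|u\|\le1/\rho$ such that $p=v+u^T(\phi-c)$ satisfies $p\ge1_B$ and $\mathrm E_Pp\le v$ for all $P\in\mathcal P(c)$.*

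PROOF. The function $V(c')=\sup_{P\in\mathcal P(c')}P(B)$ maps $\mathcal M$ into $[0,1]$, and it is concave by (3). Hence it has a supergradient $u$ at the interior point $c$:

$$
V(c')\le v+u^T(c'-c)\qquad(c'\in\mathcal M).
$$

For $w\in K$ we have $\mathcal P(c)\subset\mathcal P(c+w)$, so $u^Tw\ge0$. Thus $u\in K^*$. If $u\ne0$, the choice $c'=c-\rho u/\|u\|$ gives $\rho\|u\|\le1$. Since $\delta_x\in\mathcal P(\phi(x))$, the choice $c'=\phi(x)$ gives $1_B(x)\le p(x)$. The last assertion follows from (4). □

PROOF OF LEMMA 3.1. For (a), apply Lemma 3.2 to $c_1$ with $B=\{f\ge0\}$ and to $c_2$ with $B=\{f\le0\}$. These two sets cover $\Re^n$, so $\max\{p_1,p_2\}\ge1$.

For (b), we have $\{g\ge0\}\subset\{p_1\ge1\}$ and $\{g\le0\}\subset\{p_2\ge1\}$, and Markov's inequality gives the bounds. If $p_1(x)<1$, then $p_2(x)\ge1$, and the same holds with the indices exchanged. So $p_1-p_2$ separates the pair.

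For (c), take classifiers whose values $\alpha(f)$ tend to $\alpha_*$, and apply Lemma 3.2 to each as in (a). The resulting parameters $(v_i,u_i)$, $i=1,2$, are bounded, so they converge along a subsequence. The limit functions $p_i=v_i+u_i^T(\phi-c_i)$ lie in $\mathcal C_+$ and satisfy $\max\{p_1,p_2\}\ge1$, with $v_i\le\alpha_*$. By (b) and (4), $p_1-p_2$ is optimal. □

## 4. The Polynomial Minimax Classification Problem

This section specializes the setting to ordinary moments.

For $k\ge2$, the *model of order $k$* has $K=\{0\}$, and $\phi$ lists all monomials of degrees $1,\dots,k$. Then $\mathcal C$ is the space of polynomials of degree at most $k$. From now on we write

$$
d=\lfloor k/2\rfloor .
$$

A nonzero nonnegative polynomial has even degree, so every member of $\mathcal C_+$ has degree at most $2d$.

By the supporting hyperplane theorem, the moment vector of $P$ fails to be interior to $\mathcal M$ exactly when $\mathrm E_Pp=0$ for some nonzero $p\in\mathcal C_+$. Hence the moment vector of a distribution with a density is always interior. For $k\le3$, the members of $\mathcal C_+$ are the sums of squares of linear functions, so a moment vector is interior exactly when its covariance matrix is positive definite. Thus the model of order 2 is the setting of [7].

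DEFINITION 4.1 *(PMC) The Polynomial Minimax Classification problem of degree $r$ asks to minimize $\alpha(f)$ over polynomials of degree at most $r$. Its optimal value is written $\alpha_r$. More generally, for a nonempty family $\mathcal F$ of classifiers, we put $\alpha_{\mathcal F}=\inf_{f\in\mathcal F}\alpha(f)$.*

LMC and QMC are the cases $r=1$ and $r=2$.

To compare polynomials with other families, we use the Vapnik–Chervonenkis dimension. A family $\mathcal F$ *shatters* a finite set $Y$ if every partition $(Y_1,Y_2)$ of $Y$, with empty parts allowed, is separated by a member of $\mathcal F$. The supremum of the sizes of shattered sets is written $\mathrm{VC}(\mathcal F)$. For a vector space of functions, this number equals the dimension of the space. In particular, it is $\binom{n+r}{n}$ for the polynomials of degree at most $r$.

## 5. Relations between the Problems

Our results are three theorems. The first determines the degree at which PMC solves GMC.

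THEOREM 5.1 *Consider the model of order $k\ge2$ on $\Re^n$, and let*

$$
D=\begin{cases}2d-1&\text{if }n=1\text{ or }d=1,\\ 2d&\text{otherwise.}\end{cases}
$$

*(a) For all data, every classifier is dominated by a polynomial of degree at most $D$. In particular, $\alpha_D=\alpha_*$, and this value is attained by such a polynomial.*

*(b) For every $\varepsilon$, there are data with $\alpha_*\le\varepsilon$ and $\alpha_{D-1}\ge(1-\varepsilon)\gamma$, where*

$$
\gamma=\begin{cases}1&\text{if }n\ge3\text{ or }d=1,\\ 1/(2d)&\text{if }n=2\text{ and }d\ge2,\\ 1/d&\text{if }n=1\text{ and }d\ge2.\end{cases}
$$

The second theorem concerns arbitrary families of classifiers. For $d\ge2$, put

$$
N_n=\binom{n+2d-1}{2d}-n\binom{n+d-1}{d}+\binom n2 . \tag{5}
$$

THEOREM 5.2 *Consider the model of order $k\ge4$ on $\Re^n$, and let $\mathcal F$ be any nonempty family of classifiers.*

*(a) If $\mathrm{VC}(\mathcal F)<N_n$, then for every $\varepsilon$ there are data with $\alpha_*\le\varepsilon$ and $\alpha_{\mathcal F}\ge1-\varepsilon$. Here $N_n\ge\binom n{2d}$.*

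*(b) If $\mathrm{VC}(\mathcal F)<N_{n+1}$, then for every $\varepsilon$ there are data with $\alpha_*\le\varepsilon$ and $\alpha_{\mathcal F}\ge(1-\varepsilon)/N_{n+1}$. Here $N_{n+1}>\left(1-\frac{12}n\right)\binom{n+2d}{n}$.*

The third theorem gives the exact range of validity of (2). For given data, let

$$
\pi_i(x)=\sup_{P\in\mathcal P_i}P(\{x\})
$$

be the supremum of the masses that Class $i$ can place at $x$.

THEOREM 5.3 *For any moment model, the following conditions are equivalent.*

*(i) Every function in $\mathcal C_+$ is convex.*

*(ii) For all data, every classifier is dominated by a linear one.*

*(iii) For all data, $\alpha_1=\alpha_2$.*

*(iv) For all data, $\alpha_1=\alpha_{\rm cv}$.*

*If they hold, then $1/\pi_1$ and $1/\pi_2$ are finite convex functions, and*

$$
\frac1{\alpha_*}=\min_{x\in\Re^n}\max\left\{\frac1{\pi_1(x)},\frac1{\pi_2(x)}\right\}. \tag{6}
$$

*If they fail, then for every $\varepsilon$ there are data with $\alpha_2\le\varepsilon$, $\alpha_{\rm cv}\le\varepsilon$, and $\alpha_1\ge(1-\varepsilon)/2$.*

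For $k=2$, Theorem 5.1(a) extends (2) to all measurable classifiers. In that case, the Marshall–Olkin bound [10] gives $1/\pi_i(x)=1+(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)$, and (6) becomes the geometric description of MPM in [8]. The equality $\alpha_1=\alpha_*$ for $k=2$ can therefore also be deduced from [8] by the common atom argument of [5]. Our main contribution lies in the higher orders and the converse statements.

The theorems show an abrupt change at order four. For $k\le3$, a family of VC dimension $n+1$ is optimal for all data. For $k\ge4$, the least VC dimension of such a family lies between

$$
\left(1-\frac{12}n\right)\binom{n+2d}{n}\qquad\text{and}\qquad\binom{n+2d}{n},
$$

uniformly in $d$. The lower bound persists if we only ask for optimality within a constant factor. Note also that MPM with a polynomial kernel of degree $d$ uses the moments up to order $2d$ and returns a polynomial of degree at most $d$. For $n\ge3$ and $d\ge2$, its worst-case error can thus be almost one while the same moments permit an error of almost zero.

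Condition (i) is often easy to check, as three examples show.

- Suppose that the moments up to order two or three are given, together with upper bounds on the expectations of convex functions of growth $o(\|x\|^2)$, such as $|x_j|$. In a member of $\mathcal C_+$, the cubic form must vanish and the quadratic form must be positive semidefinite. So (i) holds.
- Suppose that the mean is given, together with a semidefinite upper bound on $\mathrm E[xx^T]$ and upper bounds for finitely many convex functions, such as $\|x\|^4$. Then all members of $\mathcal C$ are convex, and (i) holds.
- Suppose that the mean and the covariance are given, together with an upper bound on $\mathrm E\|x\|^s$ for one $s>2$. Then (i) fails, because $\|x\|^s-\|x\|^2+1\in\mathcal C_+$ has a strict local maximum at the origin.

We begin the proofs with a method for constructing data. Call a nonempty closed set $Z$ *confining* if, for every compact set $B$ disjoint from $Z$, every finite set $T\subset Z$, and every $\eta>0$, there is $p\in\mathcal C_+$ with

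$$
p\ge1\ \text{ on }B,\qquad p\le\eta\ \text{ on }T .
$$

A nonempty zero set of a function in $\mathcal C_+$ is confining, since a large multiple of that function can serve as $p$. In particular, every singleton $\{a\}$ is confining, because $\|x-a\|^2\in\mathcal C_+$.

LEMMA 5.1 *In any moment model, let $Z_1,Z_2$ be confining sets, and let $f$ be a continuous classifier that separates $(Z_1,Z_2)$. Let $P_i$ be a distribution with finite support in $Z_i$. Then for every $\varepsilon$ there are data such that $\alpha(f)\le\varepsilon$ and*

$$
\pi_i(y)\ge(1-\varepsilon)P(\{y\}) \tag{7}
$$

*for $i=1,2$, all $y\in\Re^n$, and all distributions $P$ with $\mathrm E_P\phi=\mathrm E_{P_i}\phi$.*

PROOF. Fix an interior point $c^\circ$ of $\mathcal M$ and a distribution $Q\in\mathcal P(c^\circ)$. For $0<\lambda\le\varepsilon$, put

$$
c_i=(1-\lambda)\mathrm E_{P_i}\phi+\lambda c^\circ .
$$

These points are interior to the convex set $\mathcal M$. If $\mathrm E_P\phi=\mathrm E_{P_i}\phi$, then $(1-\lambda)P+\lambda Q\in\mathcal P(c_i)$ by (3). This proves (7).

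Choose $R>0$ with $\mathrm E_{P_1}\|x\|^2\le\varepsilon R^2/3$. The set $B=\{x\mid f(x)\ge0,\ \|x\|\le R\}$ is compact and disjoint from $Z_1$. So some $p\in\mathcal C_+$ is at least $1$ on $B$ and at most $\varepsilon/3$ on the support of $P_1$. Write

$$
p+\|x\|^2/R^2=t+u^T\phi,\qquad u\in K^*.
$$

This function does not depend on $\lambda$, and it majorizes $1_{\{f\ge0\}}$. By (4), $e_1(f)\le t+u^Tc_1$. As $\lambda\to0$, the right-hand side tends to $\mathrm E_{P_1}[p+\|x\|^2/R^2]\le2\varepsilon/3$. Hence $e_1(f)\le\varepsilon$ for all small $\lambda$. The same argument applies to $e_2(f)$. □

Any two disjoint confining sets are separated by the continuous function $\mathrm{dist}(x,Z_1)-\mathrm{dist}(x,Z_2)$, so Lemma 5.1 applies to them.

The next lemma forces every good classifier to separate two prescribed finite sets. Its second part is the key step: once suitable lines are added, a class can move almost all of its mass to any one of its points without changing its moments. For a point $a$ and a finite set $Y$, define

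$$
L(a,Y)=\{a\}\cup\{a+t(y-a)\mid y\in Y,\ t\in\Re\}.
$$

LEMMA 5.2 *Consider the model of order $k$. Let $Y_1,Y_2$ be finite sets, let $Z_1,Z_2$ be disjoint confining sets, and let $\varepsilon$ be given.*

*(a) If $\emptyset\ne Y_i\subset Z_i$ for $i=1,2$, then there are data with $\alpha_*\le\varepsilon$ such that every classifier $g$ that does not separate $(Y_1,Y_2)$ has $\alpha(g)\ge(1-\varepsilon)/\max\{|Y_1|,|Y_2|\}$.*

*(b) If $L(a_i,Y_i)\subset Z_i$ for some points $a_1,a_2$, then there are data with $\alpha_*\le\varepsilon$ such that every classifier $g$ that does not separate $(Y_1,Y_2)$ has $\alpha(g)\ge1-\varepsilon$.*

PROOF. If $g$ does not separate $(Y_1,Y_2)$, then (1) gives

$$
\alpha(g)\ge\pi_i(y)\quad\text{for some }i\text{ and some }y\in Y_i. \tag{8}
$$

Part (a) follows from (8) and Lemma 5.1, with $P_i$ uniform on $Y_i$.

For (b), let $l_0,\dots,l_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. For $R>0$, put $w_j=l_j(1/R)-l_j(0)$. Then $w_j\to0$ as $R\to\infty$. Interpolating $t\mapsto q(Rt)$ shows that every univariate polynomial $q$ of degree at most $k$ satisfies

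$$
q(1)-q(0)=\sum_{j=0}^kw_j\,q(jR). \tag{9}
$$

Fix $i$. For $y\in Y_i$, define a signed measure $\sigma_y$, and then a measure $\nu$, by

$$
\sigma_y=\sum_{j=0}^kw_j\,\delta_{a_i+jR(y-a_i)},\qquad \nu=\sum_{y\in Y_i}\sum_{j=0}^k|w_j|\,\delta_{a_i+jR(y-a_i)} .
$$

Applying (9) to $q(t)=h(a_i+t(y-a_i))$ gives $\int h\,d\sigma_y=h(y)-h(a_i)$ for every polynomial $h$ of degree at most $k$. Take $R$ so large that the total mass $\eta$ of $\nu$ is at most $\varepsilon/2$, and put

$$
P_i=\frac{\delta_{a_i}+\nu}{1+\eta},\qquad P_{i,y}=\frac{\delta_y+\nu-\sigma_y}{1+\eta}\quad(y\in Y_i).
$$

The distribution $P_i$ has finite support in $L(a_i,Y_i)$. The measure $P_{i,y}$ is nonnegative because $\nu-\sigma_y\ge0$, and it has the same moments of orders $0,\dots,k$ as $P_i$. Its mass at $y$ is at least $1/(1+\eta)$.

Lemma 5.1, applied with $\varepsilon/2$, now gives data with $\alpha_*\le\varepsilon$ and

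$$
\pi_i(y)\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-\varepsilon\qquad(y\in Y_i,\ i=1,2).
$$

Together with (8), this proves (b). □

PROOF OF THEOREM 5.1. (a) Given $f$, take $p_1,p_2$ from Lemma 3.1(a), and let $A_i=\{p_i<1\}$. These sets are open and disjoint. By Lemma 3.1(b), every classifier that separates $(A_1,A_2)$ dominates $f$. If one of the sets is empty, a constant separates them. So we assume that both are nonempty, which implies that neither $p_i$ is constant.

The polynomial $p_1-p_2$ separates the pair and has degree at most $2d$. This settles the case $n\ge2$, $d\ge2$.

If $d=1$, each $p_i$ is a nonnegative quadratic function and hence is convex. The open convex sets $A_1,A_2$ then lie strictly on opposite sides of a hyperplane, so a linear function separates them.

If $n=1$, each $p_i$ has even degree $2d_i\le2d$ and a positive leading coefficient $b_i$. The polynomial

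$$
\tilde p_i=(p_i-1)(1+x^2)^{d-d_i}/b_i
$$

is monic of degree $2d$ and is negative exactly on $A_i$. Hence $\tilde p_1-\tilde p_2$ separates $(A_1,A_2)$, and its degree is at most $2d-1$.

Applying this to an optimal solution of GMC, which exists by Lemma 3.1(c), gives the last assertion of (a).

(b) If $d=1$, then $D-1=0$, and $\alpha_0=1$ for all data. Lemma 5.1, applied to two distinct singletons, gives data with $\alpha_*\le\varepsilon$. From now on let $d\ge2$.

Suppose that $n=1$. Take $Y_1=\{1,3,\dots,2d-1\}$ and $Y_2=\{2,4,\dots,2d\}$. The set $Y_i$ is the zero set of $\prod_{y\in Y_i}(x-y)^2\in\mathcal C_+$, so it is confining. A polynomial that separates $(Y_1,Y_2)$ is nonzero and has at least $2d-1$ roots, so its degree exceeds $D-1$. Lemma 5.2(a) gives the claim.

Suppose that $n\ge3$. Put $\zeta=x_1+\sqrt{-1}\,x_2$, and define

$$
\begin{aligned}
q_1&=(\mathrm{Im}\,\zeta^d)^2+\left(|\zeta|^2-(1-x_3)^2\right)^2,\\
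q_2&=(\mathrm{Re}\,\zeta^d)^2+\left(|\zeta|^2-(1+x_3)^2\right)^2 .
\end{aligned} \tag{10}
$$

Both belong to $\mathcal C_+$, because $d\ge2$. At a common zero we would have $\zeta=0$, and then both $x_3=1$ and $x_3=-1$. Hence their zero sets $Z_1,Z_2$ are disjoint.

Consider the $4d$ points

$$
y^{(j)}=\left(\cos\frac{j\pi}{2d},\ \sin\frac{j\pi}{2d},\ 0,\dots,0\right)\qquad(j=0,\dots,4d-1).
$$

Let $Y_1$ contain those with even $j$, and $Y_2$ those with odd $j$. Then $\zeta^d$ is real on $Y_1$ and purely imaginary on $Y_2$. Let $a_1$ be the third unit vector, and let $a_2=-a_1$. At the point $a_1+t(y-a_1)$ with $y\in Y_1$, the number $\zeta^d$ is real, $|\zeta|^2=t^2$, and $1-x_3=t$. Thus $L(a_1,Y_1)\subset Z_1$. In the same way, $L(a_2,Y_2)\subset Z_2$.

On the circle through the points $y^{(j)}$, a polynomial of degree at most $2d-1$ is a trigonometric polynomial of degree at most $2d-1$. It therefore vanishes identically or has at most $4d-2$ zeros there. Separating $(Y_1,Y_2)$ requires $4d$ sign changes, so no such polynomial separates the pair. Lemma 5.2(b) gives the claim.

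Finally, suppose that $n=2$. Set $x_3=0$ in (10) and use the same points on the unit circle. The two zero sets are still disjoint, and they contain $Y_1$ and $Y_2$, respectively. Since $|Y_i|=2d$, Lemma 5.2(a) gives the claim. □

For Theorem 5.2, we need a large finite set such that Lemma 5.2 applies to every partition of it. Let $d\ge2$, and put

$$
s(x)=\frac{x_1+\dots+x_n}{2d},\qquad H_n=\{x\mid s(x)=1\},\qquad G_n=H_n\cap\{0,1,\dots,d-1\}^n .
$$

There are $\binom{n+2d-1}{2d}$ nonnegative integer points in $H_n$. Of these, $\binom{n+d-1}{d}$ have a prescribed coordinate at least $d$, one has two prescribed coordinates at least $d$, and none has three such coordinates. By inclusion and exclusion, $|G_n|=N_n$.

Grids that are zero sets of sums of squares, and a count of the form (5), are used by di Dio and Kummer [3] to bound the number of atoms in truncated moment problems. We borrow this idea. Here, however, we must isolate every subset of the grid, which is the reason for working with confining sets.

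LEMMA 5.3 *In the model of order $k\ge4$, the set $L(0,Y)$ is confining for every $Y\subset G_n$.*

PROOF. Define homogeneous polynomials of degree $2d$ by

$$
q(x)=\sum_{j=1}^n\prod_{l=0}^{d-1}\bigl(x_j-l\,s(x)\bigr)^2,\qquad
h_y(x)=\prod_{j=1}^n\prod_{l=0}^{y_j-1}\bigl(x_j-l\,s(x)\bigr)\quad(y\in G_n).
$$

If $s(x)=0$, then $q(x)=0$ holds only for $x=0$. If $s(x)\ne0$, it holds exactly when $x/s(x)\in G_n$. So the zero set of $q$ is $L(0,G_n)$.

For $y'\in G_n$, we have $h_y(y')=0$ unless $y'_j\ge y_j$ for all $j$. The latter forces $y'=y$, because the coordinate sums are equal. Moreover, $h_y(y)=\prod_jy_j!>0$. Put $h=\sum_{y\in G_n\setminus Y}h_y$. Since $h$ is homogeneous of even degree, it vanishes on $L(0,Y)$ and is positive on the rest of $L(0,G_n)$.

We use the following fact twice. If a continuous function $F$ is positive at all zeros of $q$ in a compact set $B$, then $F+Mq>0$ on $B$ for all large $M$. Indeed, $q\ge0$ everywhere, and $q$ is bounded away from zero on the compact set $B\cap\{F\le0\}$.

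Let $B$ be compact and disjoint from $L(0,Y)$, let $T\subset L(0,Y)$ be finite, and let $\eta>0$. The fact, applied to $F=h$, gives $M_0,b>0$ with $h+M_0q\ge b$ on $B$. Choose $\theta>0$ with $\theta\|x\|^{2d}\le b\eta$ on $T$. Now apply the fact to $F=h+\theta\|x\|^{2d}$ on the unit sphere. By homogeneity, there is $M\ge M_0$ such that

$$
p=\bigl(h+\theta\|x\|^{2d}+Mq\bigr)/b
$$

is nonnegative on $\Re^n$. This polynomial lies in $\mathcal C_+$, is at least $1$ on $B$, and is at most $\eta$ on $T$. □

PROOF OF THEOREM 5.2. (a) The assumption implies $G_n\ne\emptyset$. Hence $n(d-1)\ge2d$, and so $n\ge3$. Since $\mathcal F$ does not shatter $G_n$, some partition $(Y_1,Y_2)$ of $G_n$ is separated by no member of $\mathcal F$.

Choose a point $a$ outside $H_n$ and outside the linear span of $\{y,y'\}$ for all $y,y'\in G_n$. This is possible because only finitely many proper affine subspaces are excluded. The affine map

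$$
J(x)=x+(1-s(x))a
$$

has determinant $1-s(a)\ne0$, fixes $H_n$ pointwise, and maps $L(0,Y_2)$ onto $L(a,Y_2)$. Invertible affine substitutions preserve $\mathcal C_+$. So both $Z_1=L(0,Y_1)$ and $Z_2=L(a,Y_2)$ are confining by Lemma 5.3.

A common point of $Z_1$ and $Z_2$ could be written as $ty=t'y'+(1-t')a$ with $y,y'\in G_n$. The choice of $a$ forces $t'=1$, so the point would lie in $H_n$. But $Z_1\cap H_n=Y_1$ and $Z_2\cap H_n=Y_2$ are disjoint. Thus $Z_1\cap Z_2=\emptyset$, and Lemma 5.2(b) gives the required data. Counting the points of $G_n$ with all coordinates in $\{0,1\}$ shows that $N_n\ge\binom n{2d}$.

(b) Identify $\Re^n$ with $H_{n+1}\subset\Re^{n+1}$ by an affine bijection. For $Y\subset G_{n+1}$ we have $L(0,Y)\cap H_{n+1}=Y$. Restricting the polynomials of Lemma 5.3 to $H_{n+1}$ therefore shows that every nonempty subset of $G_{n+1}$ is confining in $\Re^n$.

Take a partition $(Y_1,Y_2)$ of $G_{n+1}$ that no member of $\mathcal F$ separates. If one part is empty, replace it by a singleton outside $G_{n+1}$. The new pair is still separated by no member of $\mathcal F$. Lemma 5.2(a) with $Z_i=Y_i$ gives the required data.

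It remains to estimate $N_{n+1}$. The ratio $(d+j)/(2d+j)$ decreases in $d$, so

$$
\binom{n+d}{n}\Big/\binom{n+2d}{n}=\prod_{j=1}^n\frac{d+j}{2d+j}\le\prod_{j=1}^n\frac{2+j}{4+j}=\frac{12}{(n+3)(n+4)} .
$$

By (5), we obtain

$$
N_{n+1}\Big/\binom{n+2d}{n}\ge1-\frac{12(n+1)}{(n+3)(n+4)}>1-\frac{12}n .\qquad\square
$$

We now return to general moment models. The last lemma converts a nonconvex function into a nonconvex confining set.

LEMMA 5.4 *If $\mathcal C_+$ contains a nonconvex function, then it contains a function whose zero set is not convex.*

PROOF. Add $\theta\|x\|^2$ to the nonconvex function, with $\theta>0$ so small that a violated convexity inequality remains violated. This gives a nonconvex $g\in\mathcal C_+$ with $g\ge\theta\|x\|^2$. Put

$$
g^*(u)=\max_x\{u^Tx-g(x)\},
$$

and let $X(u)$ be the set of maximizers. The function $g^*$ is finite and convex. As $u$ ranges over a bounded set, the maximizers stay in a fixed compact set.

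We use Danskin's theorem [1, Proposition B.25] in the following form. For the maximum of a continuously parametrized family of linear functions over a compact parameter set, the subdifferential is the convex hull of the gradients of the maximizing functions. It gives $\partial g^*(u)=\mathrm{conv}\,X(u)$.

Fix any $z$. Since

$$
g^*(u)-u^Tz\ge\|u\|-\max_{\|x-z\|\le1}g(x),
$$

the left-hand side has a minimizer $u$. For this $u$, we have $z\in\partial g^*(u)=\mathrm{conv}\,X(u)$.

If all the sets $X(u)$ were convex, every $z$ would therefore belong to some $X(u)$. Then $g(z)=\max_u\{u^Tz-g^*(u)\}$ for all $z$, and $g$ would be convex. So some $X(u)$ is not convex. It is the zero set of $g(x)-u^Tx+g^*(u)$, which belongs to $\mathcal C_+$. □

PROOF OF THEOREM 5.3. Assume (i). Given $f$, take $p_1,p_2$ from Lemma 3.1(a). The sets $\{p_i<1\}$ are disjoint, open, and convex. So a linear function separates them, a constant being enough if one is empty. This function dominates $f$ by Lemma 3.1(b), and (ii) follows. Condition (ii) implies (iii) and (iv), because $\alpha_2$ and $\alpha_{\rm cv}$ lie between $\alpha_*$ and $\alpha_1$.

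Assume next that (i) fails. Let $Z_2$ be the nonconvex zero set from Lemma 5.4. Choose $x',x''\in Z_2$ and a point $z\notin Z_2$ on the segment between them. For $0<\rho<\mathrm{dist}(z,Z_2)$, apply Lemma 5.1 with

$$
Z_1=\{z\},\qquad f(x)=\|x-z\|^2-\rho^2,\qquad P_1=\delta_z,\qquad P_2=(\delta_{x'}+\delta_{x''})/2 .
$$

The function $f$ is quadratic and classifies in the same way as an open ball. Hence $\alpha_2\le\varepsilon$ and $\alpha_{\rm cv}\le\varepsilon$. No linear function separates $(\{z\},\{x',x''\})$, so (7) and (8) give $\alpha_1\ge(1-\varepsilon)/2$. For $\varepsilon<1/3$, both (iii) and (iv) fail. This proves the equivalence and the last assertion.

Finally, we prove (6) under (i). For any $x$ and small $\lambda>0$, we can write $c_i=\lambda\phi(x)+(1-\lambda)c'$ with $c'\in\mathcal M$. So $\pi_i(x)\ge\lambda>0$ by (3).

Fix $i$. For a point $z$, let $p_z$ be the function given by Lemma 3.2 for $c_i$ and $B=\{z\}$. It is nonnegative and convex, and it satisfies

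$$
p_z(z)\ge1,\qquad \mathrm E_Pp_z\le\pi_i(z)\quad(P\in\mathcal P_i). \tag{11}
$$

In particular, $\pi_i(x)p_z(x)\le\pi_i(z)$ for all $x$. If $z=\lambda x'+(1-\lambda)x''$ with $0\le\lambda\le1$, then

$$
1\le p_z(z)\le\lambda p_z(x')+(1-\lambda)p_z(x'')\le\pi_i(z)\left(\frac{\lambda}{\pi_i(x')}+\frac{1-\lambda}{\pi_i(x'')}\right).
$$

Thus $1/\pi_i$ is finite and convex, and hence continuous. By (4), $\mathrm E_P\|x\|^2$ is bounded on $\mathcal P_i$, so $\pi_i(x)\to0$ as $\|x\|\to\infty$. The minimum in (6) is therefore attained at some $x^*$. Denote its value by $1/\beta$. Both $\pi_1(x^*)$ and $\pi_2(x^*)$ are at least $\beta$, and every classifier errs at $x^*$ for at least one class. Hence $\alpha_*\ge\beta$.

For the reverse inequality we may assume $\beta<1$. Let $S$ be a closed convex set, and let $P\in\mathcal P_i$ satisfy $P(S)>0$. The conditional mean $z=\mathrm E_P[x\mid x\in S]$ lies in $S$. By (11) and Jensen's inequality,

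$$
\pi_i(z)\ge\mathrm E_Pp_z\ge P(S)\,p_z(z)\ge P(S). \tag{12}
$$

The sets $U_i=\{\pi_i>\beta\}$ are open and convex. They are disjoint by the definition of $\beta$, and they are nonempty by (12) with $S=\Re^n$. Let $\ell$ be a linear function that separates $(U_1,U_2)$. On $S=\{\ell\ge0\}$ we have $\pi_1\le\beta$, so (12) gives $e_1(\ell)\le\beta$. Likewise $e_2(\ell)\le\beta$. Therefore $\alpha_*=\beta$. □

## 6. Conclusion

We have extended the theorems of Kitahara et al. [7] to all measurable classifiers and to moments of every order $k$. Polynomials of degree $2\lfloor k/2\rfloor$ are always optimal, and one degree can be saved exactly when $n=1$ or $k\le3$. The reduction from quadratic to linear classifiers in [7] is an instance of this saving. From order four on, no family of substantially smaller VC dimension is optimal in high dimension, even within a constant factor. For general moment constraints, linear classifiers are optimal for all data exactly when every function in $\mathcal C_+$ is convex.

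Two questions are left open. We do not claim that the constants $\gamma$ in Theorem 5.1(b) are best possible when $n\le2$ and $d\ge2$. We also give no efficient algorithm for finding an optimal polynomial when $k\ge4$.

## References

[1] D.P. Bertsekas: *Nonlinear Programming*, second edition (Athena Scientific, 1999).

[2] T. Cooke: A lower bound on the performance of the quadratic discriminant function. *Journal of Multivariate Analysis*, **89** (2004), 371–383.

[3] P.J. di Dio and M. Kummer: The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Mathematische Annalen*, **380** (2021), 267–291.

[4] F. Farnia and D. Tse: A minimax approach to supervised learning. *Advances in Neural Information Processing Systems*, **29** (2016).

[5] B.A. Frigyik and M.R. Gupta: Bounds on the Bayes error given moments. *IEEE Transactions on Information Theory*, **58** (2012), 3606–3612.

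[6] K. Isii: On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, **14** (1962), 185–197.

[7] T. Kitahara, S. Mizuno, and K. Nakata: Quadratic and convex minimax classification problems. *Journal of the Operations Research Society of Japan*, **51** (2008), 191–201.

[8] G.R.G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M.I. Jordan: A robust minimax approach to classification. *Journal of Machine Learning Research*, **3** (2002), 555–582.

[9] A. Magesh, Z. Sun, V.V. Veeravalli, and S. Zou: Robust multi-hypothesis testing with moment constrained uncertainty sets. arXiv:2210.12869 (2022).

[10] A.W. Marshall and I. Olkin: Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, **31** (1960), 1001–1014.

[11] S. Mazuelas, A. Zanoni, and A. Pérez: Minimax classification with 0-1 loss and performance guarantees. *Advances in Neural Information Processing Systems*, **33** (2020).

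[12] V.A. Nguyen, N. Si, and J. Blanchet: Robust Bayesian classification using an optimistic score ratio. *Proceedings of the 37th International Conference on Machine Learning* (2020).
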